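# Spurious Peaks in Time-Varying Tails: Extremal Clusters and the Uniform Error of the Local Hill Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** How far can the estimated path of a time-varying extreme value index rise above the true one? We answer this question for the kernel Hill estimator of Li and Peng (2026) when the number $k$ of local exceedances grows faster than $\log n$ but more slowly than any power of the sample size $n$. We find the exact first-order size of the largest upward and downward errors. Downward errors depend on extremal clustering only through the usual long-run variance. Upward errors also depend on the area under a single cluster, whose large deviations we compute for time-varying AR and GARCH models. In these models the path is uniformly consistent if and only if $k/\log^2 n\to\infty$, and its maximal error has the Gaussian size only above an explicit threshold of order $\log^3 n$. The coverage of HAC-corrected uniform bands can tend to zero. Censoring the log-excesses removes the peaks and restores the Gaussian constant throughout the range.

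## 1 Introduction

A plot of the estimated extreme value index against time is usually read at its peaks. They mark the dates at which the tail looks heaviest, and they are amplified when the index is used to extrapolate risk measures. It therefore matters how high a peak can be produced by estimation error alone.

De Haan and Zhou (2021) study a local version of the Hill (1975) estimator for independent data. Li and Peng (2026) treat locally stationary series with clustered extremes. With bandwidth $h$ and intermediate order $m$, each of their windows holds about $k=mh$ exceedances. Their uniform stochastic error is of order $\sqrt{\log(1/h)/k}$, and clustering enters their confidence band only through a long-run variance factor $S(u)$. These results assume that $k$ grows like a power of $n$, whereas the values recommended for practice lie between 20 and 40. When $k$ is small, is $S(u)$ still all that the uniform error sees of the dependence?

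We show that it is not. We work in the same locally stationary setting and take $k=n^{o(1)}$ with $k/\ell\to\infty$, where $\ell=\log(1/h)\asymp\log n$. There are four results.

First, we determine the largest upward and downward errors of the path, with exact constants. The downward error always has the Gaussian size. The upward error results from a competition between the Gaussian term and a term of order $\ell^2/k$, which is produced by one cluster. The second term involves a further dependence parameter $D(u)$, which we call the area exponent.

Second, we compute $D(u)$ for time-varying AR(1) and GARCH(1,1) models, and we verify all of our assumptions for them.

Third, we obtain two sharp thresholds. Uniform consistency holds exactly when $k/\ell^2\to\infty$. The maximal error has the Gaussian size exactly when $\liminf k/\ell^3$ is at least an explicit constant. Below order $\ell^3$, the coverage of the HAC-corrected band can tend to zero, even with critical values simulated from Pareto samples.

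Fourth, we show that the loss is avoidable. A censored version of the estimator has the Gaussian maximal error in both directions throughout the range, with the same factor $S(u)$.

Earlier work bears on these results from three directions. For the Hill estimator with independent data, Cheng (1992) and Gösgens, van Parys and Zwart (2026) obtain large and moderate deviations, and Goegebeur, Guillou and Stupfler (2015) prove uniform convergence of a kernel version. Bladt, Glargaard and Henningsen (2025) treat a kernel version for dependent data at a fixed covariate value. The closest uniform result under clustering that we know of is that of Li and Peng (2026). Our proofs do not use their theorems.

Next, the competition between a Gaussian term and one large summand is classical for independent variables with stretched exponential tails. See Nagaev (1969) and Brosset et al. (2020) for sums, and Gantert (1998) and Lanzinger and Stadtmüller (2000) for maxima of moving sums. The function $\Phi$ below is an inverted form of their rate function, and we adapt their separation of large from small summands. In our problem every summand has an exponential tail. The stretched exponential is created by the dependence.

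Finally, the area under a random walk excursion is known to have a tail of order $e^{-c\sqrt z}$; see Duffy and Meyn (2014) and Perfilev and Wachtel (2018). We borrow the linearly decreasing change of measure from this literature. We need the area above a high level, collected on a random set of dates and over any number of excursions. To handle this we let the tilt decrease with the running number of exceedances.

Section 2 explains the mechanism in the simplest case, and Section 3 gives the assumptions and the examples. Section 4 contains the main theorem. Section 5 treats confidence bands and the censored estimator, and Section 6 concludes. The Appendix holds the proofs.

## 2 A motivating example

The calculation in this section is informal, and Theorem 4.1 makes it exact. Let $X_t=aX_{t-1}+\varepsilon_t$ with $0<a<1$ and Pareto innovations of extreme value index $\gamma$. The sample contains about $m$ exceedances, so the largest shock exceeds the threshold by about $\gamma\log m$ on the log scale.

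*(i) Without dependence*, this shock adds $\gamma\log m$ to the sum of the log-excesses in its window. The effect on the estimate is of order $(\log m)/k$, which is negligible.

*(ii) With dependence*, the log-excess falls by $\log(1/a)$ per period. The cluster is a triangle of height $\gamma\log m$ and area
$$\frac{\gamma^2\log^2m}{2\log(1/a)}.$$
The whole area enters the numerator of the Hill ratio, while the exceedance count grows by only $O(\log m)$. The path therefore has a peak of order $(\log^2m)/k$.

In the S&P 500 application of Li and Peng (2026), $k=20$ and $\log^2m\approx28$. This motivates asymptotics in which the two quantities are comparable.

## 3 A framework for clustered time-varying tails

Write $k=mh$, $p=m/n$ and $\ell=\log(1/h)$. The symbols $C$, $c$ and $\iota$ denote positive constants that do not depend on $n$ or $u$ and may differ between occurrences.

**Assumption 3.1 (Rates).** As $n\to\infty$, we have $h\le n^{-\iota}$, $p\le n^{-\iota}$, $k=n^{o(1)}$ and $k/\ell\to\infty$.

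It follows that $\ell\sim\log m\asymp\log n$.

### 3.1 Dynamic structure

Let $(e_t)$ be i.i.d. and $\mathcal F_t=(\ldots,e_{t-1},e_t)$. The observations $X_{1,n},\ldots,X_{n,n}$ are approximated near rescaled time $u\in[0,1]$ by the stationary process $X_t(u)=H(u,\mathcal F_t)$, as in Zhou and Wu (2009). Put $W_{t,n}=\log\max(X_{t,n},1)$ and $W_t(u)=\log\max(X_t(u),1)$.

**Assumption 3.2 (Local stationarity and short memory).** Let $r=\lceil C\log n\rceil$ for some $C\ge1$. For each $n$ and $u$ there is a sequence $V_t(u)=H_{n,u}(e_{t-r},\ldots,e_t)$ such that, whenever $|t/n-u|\le2h$,
$$P\big(|W_t(u)-V_t(u)|>n^{-\iota}\big)+P\big(|W_{t,n}-W_t(u)|>n^{-\iota}\big)=O(n^{-3}).$$

The first bound follows from the log-scale geometric moment contraction used by Li and Peng (2026). The second follows from their stochastic Lipschitz condition if it holds with a high enough moment.

In the two examples, the coefficients are positive Lipschitz functions on $[0,1]$, evaluated at $u_t=\max(t/n,0)$. The recursions start in the infinite past, and $X_t(u)$ is the solution with coefficients frozen at $u$.

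**Example 3.1 (AR).** Let $X_{t,n}=a(u_t)X_{t-1,n}+\sigma(u_t)e_t^{\gamma(u_t)}$, where $a(\cdot)<1$, $e_t\ge1$ and $P(e_t>x)=cx^{-1}(1+O(x^{-\iota}))$.

**Example 3.2 (GARCH).** Let $X_{t,n}=\sigma_{t,n}e_t$ and $\sigma_{t,n}^2=\omega(u_t)+\alpha(u_t)X_{t-1,n}^2+\beta(u_t)\sigma_{t-1,n}^2$. Here $|e_t|$ is a positive multiple of the modulus of a normal or Student-$t$ variable. The sign of $e_t$ is independent of $|e_t|$, with $p_+=P(e_t>0)\in(0,1]$. The choice $p_+=1/2$ describes losses under symmetric innovations, and $p_+=1$ describes absolute returns. Assume that $E\log(\alpha(u)e_0^2+\beta(u))<0$ for all $u$, and put
$$\phi_u(s)=E\big(\alpha(u)e_0^2+\beta(u)\big)^{s/2}.$$
Then $1/\gamma(u)$ is defined as the positive root of $\phi_u(s)=1$.

### 3.2 Tails and clusters

**Assumption 3.3 (Tails and extremal dependence).** The following hold uniformly in $u$ as $w\to\infty$.

(i) $P(W_0(u)>w)=c_0(u)e^{-w/\gamma(u)}(1+O(e^{-\iota w}))$, where $\gamma$ is positive and Lipschitz and $\log c_0$ is bounded.

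(ii) For some $\varrho\in(0,1)$ and all $j\ge1$, $P(W_0(u)>w,\,W_j(u)>w)\le Ce^{-w/\gamma(u)}(\varrho^j+e^{-\iota w})$.

(iii) For each $j\ge1$ and $y\in\mathbb R$, $P(W_j(u)>w+y\mid W_0(u)>w)\to\chi_j(y,u)$, and the limit is continuous in $u$.

The long-run variance factor is the continuous function
$$S(u)=1+2\sum_{j\ge1}\chi_j(0,u).$$
It describes typical clusters. The last assumption describes exceptionally large ones. Let $w_n(u)=\gamma(u)\log(c_0(u)/p)$, the log-threshold with exceedance probability asymptotic to $p$.

**Assumption 3.4 (Area exponent).** There is a continuous $D:[0,1]\to(0,\infty)$ with the following property. For all $z>0$, all $u_n\to u$ and all integers $R_n=n^{o(1)}$ with $R_n/\ell\to\infty$,
$$P\Big(\sum_{t=1}^{R_n}\big(W_t(u_n)-w_n(u_n)\big)_+>z\ell^2\Big)=p\,h^{2\sqrt{D(u)z}+o(1)}.$$

**Proposition 3.1 (Area exponents of the AR and GARCH dynamics).** *Under Assumption 3.1, both examples satisfy Assumptions 3.2–3.4. Their area exponents are, respectively,*
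$$D(u)=\frac{\log(1/a(u))}{2\gamma^2(u)}\qquad\text{and}\qquad D(u)=\int_0^{1/\gamma(u)}\log\Big(1+\frac{1-\phi_u(s)}{p_+\phi_u(s)}\Big)\,ds .$$

**Remark 3.1.** A small $D$ means that large areas are likely. At the midpoint of the AR simulation design of Li and Peng (2026), $a=0.3$ and $\gamma=0.35$, so $D\approx4.9$. Their fitted GARCH coefficients are $(\alpha,\beta)=(0.101,0.883)$. With standard normal innovations, cubic interpolation of $\log\phi$ through its values at $s=0,2,4,6$ gives $D\approx0.11$. The effect studied here is thus much stronger under persistent volatility.

## 4 The uniform error of the estimated path

Let $K$ be a Lipschitz probability density on $\mathbb R$ that vanishes outside $[-1,1]$. Write $\nu_2=\int K^2$, $K^*=\max K$ and $K_t(u)=K((t/n-u)/h)$. The local threshold is
$$\hat b(u)=\inf\Big\{x:\sum_tK_t(u)\mathbf 1\{X_{t,n}>x\}\le p\sum_tK_t(u)\Big\}.$$
Let $\hat\xi_t(u)=\log(X_{t,n}/\hat b(u))$ if $X_{t,n}>\hat b(u)>0$, and $\hat\xi_t(u)=0$ otherwise. The estimator of Li and Peng (2026) is
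$$\hat\gamma(u)=\frac{\sum_tK_t(u)\hat\xi_t(u)}{\sum_tK_t(u)\mathbf 1\{\hat\xi_t(u)>0\}}.$$

Define a Gaussian scale and a cluster scale by
$$g_n(u)=\gamma(u)\sqrt{\frac{2\nu_2S(u)\,\ell}{k}},\qquad d_n(u)=\frac{K^*\ell^2}{4D(u)\,k},$$
and combine them through
$$\Phi(g,d)=\max_{0\le x\le1}\big\{g\sqrt{1-x}+d\,x^2\big\}.$$

**Theorem 4.1 (Exact uniform error).** *Suppose Assumptions 3.1–3.3 hold. Let $U\subseteq[0,1]$ be an interval of positive length, and let $U_n=U\cap[h,1-h]$. Then*
$$\sup_{u\in U_n}\frac{\gamma(u)-\hat\gamma(u)}{g_n(u)}\to_p1,\qquad \sup_{u\in U_n}|\hat\gamma(u)-\gamma(u)|=O_p\Big(\sqrt{\frac\ell k}+\frac{\ell^2}{k}\Big).\tag{4.1}$$
*If Assumption 3.4 holds as well, then*
$$\sup_{u\in U_n}\frac{\hat\gamma(u)-\gamma(u)}{\Phi(g_n(u),d_n(u))}\to_p1.\tag{4.2}$$

The form of $\Phi$ has a simple interpretation. Among about $1/h$ windows, events of probability down to $h$ will occur. A cluster that raises the estimate by $d_nx^2$ has probability about $h^x$. An ordinary fluctuation of size $g_n\sqrt{1-x}$ in the same window has probability about $h^{1-x}$. The highest peak uses the best value of $x$.

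**Corollary 4.1 (Two thresholds).** *Suppose Assumptions 3.1–3.4 hold, and take suprema over $[h,1-h]$.*

*(i) $\sup|\hat\gamma-\gamma|\to_p0$ if and only if $k/\ell^2\to\infty$. If $k/\ell^2\to b\in(0,\infty)$, then*
$$\sup|\hat\gamma-\gamma|\to_p\frac{K^*}{4b\min_uD(u)}.$$

*(ii) $\sup|\hat\gamma-\gamma|=O_p(\sqrt{\ell/k})$ if and only if $\liminf k/\ell^3>0$. Moreover, $\sup|\hat\gamma-\gamma|/g_n\to_p1$ if and only if*
$$\liminf_{n\to\infty}\frac{k}{\ell^3}\ \ge\ \max_{u\in[0,1]}\frac{32\,(K^*)^2}{729\,\nu_2\,\gamma^2(u)S(u)D^2(u)}.\tag{4.3}$$

**Remark 4.1.** The transition in (4.3) is abrupt. As $d_n/g_n$ passes $27/32$, the maximizer in $\Phi$ jumps from $0$ to $8/9$, and the cluster term jumps from nothing to two thirds of $\Phi$.

**Remark 4.2.** The theorem covers constant coefficients. For a stationary GARCH process as in Example 3.2 and $\ell\ll k\ll\ell^2$, the maximum of the estimated path diverges on every fixed interval, although the true index is constant. The minimum of the path converges to the true value.

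## 5 Uniform inference

### 5.1 The HAC-corrected band

Let $z_t=K_t(u)(\hat\xi_t(u)-\hat\gamma(u)\mathbf 1\{\hat\xi_t(u)>0\})$. With a lag length $J_n\ge1$, the band of Li and Peng (2026) is
$$\hat\gamma(u)\pm q_n\hat\gamma(u)\sqrt{\frac{\hat S(u)\nu_2}{k}},\qquad \hat S(u)=\max\Big\{0.05,\ 1+2\sum_{j=1}^{J_n}\Big(1-\frac j{J_n}\Big)\frac{\sum_tz_tz_{t+j}}{\sum_tz_t^2}\Big\}.\tag{5.1}$$
Their pivotal critical value $q_n$ is a fixed-level quantile of the maximal absolute studentized error in i.i.d. Pareto samples. A large cluster may also inflate $\hat S(u)$, but this need not rescue the band.

**Proposition 5.1 (Failure of coverage).** *Suppose Assumptions 3.1–3.4 hold and $J_n=o(\min\{k/\ell,\ \ell^3/k\})$. Let $q_n$ be the pivotal critical value, or any sequence that is $O(\sqrt\ell)$. Then the probability that (5.1) contains $\gamma(u)$ for all $u\in[h,1-h]$ tends to zero.*

With the suggested lag length $J_n\asymp k^{1/3}$, the condition holds for $\ell^{3/2}\ll k\ll\ell^{9/4}$. This does not contradict the coverage theorem of Li and Peng, which requires polynomial growth of $k$. It shows that their other condition, $k/\log^2n\to\infty$, cannot replace that requirement.

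### 5.2 A censored estimator

The area of a large cluster is the product of a height and a duration, both of order $\ell$. We remove one factor by censoring the log-excesses at a level $T_n$:
$$\check\gamma(u)=\frac{\sum_tK_t(u)\min\{\hat\xi_t(u),T_n\}}{\sum_tK_t(u)\mathbf 1\{0<\hat\xi_t(u)\le T_n\}}.$$
This is the familiar likelihood estimator for censored exponential data. Similar ratios are used by Beirlant et al. (2007) for censored samples and by Bhattacharya, Kallitsis and Stoev (2019) against outliers. We estimate $S(u)$ from the exceedance indicators alone:
$$\check S(u)=1+2\,\frac{\sum_{j=1}^{J_n}\sum_{t\le n-j}K_t(u)\mathbf 1\{\hat\xi_t(u)>0,\ \hat\xi_{t+j}(u)>0\}}{\sum_tK_t(u)\mathbf 1\{\hat\xi_t(u)>0\}}.$$

**Theorem 5.1 (Censoring removes the peaks).** *Suppose Assumptions 3.1–3.3 hold. Let $T_n,J_n\to\infty$ with $T_n+J_n=o(\sqrt{k/\ell})$ and $J_n\le\log n$. Then $\check\gamma$ and $\check S$ are uniformly consistent on $[h,1-h]$, and for either sign*
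$$\sup_{u\in U_n}\ \pm\frac{\sqrt k\,(\check\gamma(u)-\gamma(u))}{\check\gamma(u)\sqrt{2\ell\,\nu_2\check S(u)}}\to_p1 .$$

Consequently, the band built from $\check\gamma$ and $\check S$ with critical value $(1+\epsilon)\sqrt{2\ell}$ has coverage tending to one for every $\epsilon>0$. With $(1-\epsilon)\sqrt{2\ell}$, its coverage tends to zero. Assumption 3.4 is not needed for this.

## 6 Conclusion

Clustering affects the local Hill path through two quantities. The long-run variance governs its downward errors, and the area exponent governs its highest peaks when exceedances are few. For AR and GARCH dynamics, the peaks raise the number of exceedances needed for uniform consistency from order $\log n$ to order $\log^2n$. Censoring removes this cost.

All of our statements are of first order. They do not give a band with exact level $1-\alpha$, and convergence on a logarithmic scale can be slow. We have not studied finite samples. A distributional limit for the supremum of the censored estimator and a data-driven choice of $T_n$ remain open.

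## A Appendix: proofs

Section A.1 proves deviation bounds for one window, Section A.2 deduces the main results, and Section A.3 treats the examples.

By Assumption 3.1, $h\ge1/n$, $p\ge1/n$, $nh\ge n^\iota$ and $r+1\le k$ for large $n$. Every factor $n^{o(1)}$ is $h^{o(1)}$. To prove a bound uniformly in $u$, it suffices to take an arbitrary sequence $u=u_n$ and pass to subsequences, so we may assume that $u_n$ converges. We suppress $u$ and write $w=w_n(u)$ and $\delta_n=\sqrt{\ell/k}$.

Put $Y_t=\min\{V_t(u)-w,\ C_0\ell\}$. If $C_0$ is large enough, Assumptions 3.2 and 3.3 give
$$P\big(|Y_t-(W_t(u)-w)|>n^{-\iota}\big)=O(n^{-3}).\tag{A.1}$$
Hence, uniformly in $y\ge-1$ and $j\ge1$,
$$P(Y_0>y)=pe^{-y/\gamma}(1+O(n^{-\iota}))+O(n^{-3}),\qquad P(Y_0>-1,Y_j>-1)\le Cp(\varrho^j+n^{-\iota}).\tag{A.2}$$

Call a date $t$ *active* if $Y_t>-1$. Let $\mathcal N$ be the number of active dates with $|t/n-u|\le2h$. For an interval $I$, let $N_I$ be its number of active dates, and put
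$$L_I=\max\big\{N_I,\ \max_{t\in I}Y_t^+\big\},\qquad \mathcal A_I=\sum_{t\in I}Y_t^+\le L_I^2 .$$

Let $Q=\lceil k^4\rceil$ and $R=2rQ=n^{o(1)}$. We use $Q$ partitions of the time axis. In the $i$th partition, the *gaps* consist of the dates with $\lfloor t/(2r)\rfloor\equiv i \pmod Q$, and the *blocks* are the intervals between the gaps. We consider only the $O(nh/R)$ blocks that meet the window $|t/n-u|\le h$. If $\mathcal N<Q$, then in some partition no gap contains an active date of the window.

### A.1 Auxiliary lemmas

**Lemma A.1 (Size of a cluster).** *We have $P(\mathcal N>k^3)=O(n^{-3})$. There are $c_1,C_1>0$ such that every interval $I$ of length at most $2R$ satisfies, for large $n$,*
$$P(L_I>C_1\ell)\le n^{-3},\qquad P(L_I>x)\le CRp\,e^{-c_1x}\quad(0\le x\le C_1\ell).$$

*Proof.* Within a residue class modulo $r+1$ the $Y_t$ are independent. Each class contributes to $\mathcal N$ a binomial count with mean at most $Ck$. This count exceeds $k^2$ with probability at most $(Ce/k)^{k^2}\le e^{-k}$. Since $k/\log n\to\infty$, the first claim follows.

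If $N_I>M(r+1)$, then some class has $M$ active dates in $I$. This has probability at most $(CRp)^M$, which is below $n^{-3}$ for a large fixed $M$. As $Y_t\le C_0\ell$, the second claim follows.

If $N_I>j\ge1$, then two active dates in $I$ are at least $j$ apart. By (A.2), this has probability at most $CRp(\varrho^j+Rn^{-\iota})$. Also $P(N_I>0)\le CRp$ and $P(\max_IY_t>x)\le CRp(e^{-x/\gamma}+n^{-2})$. For $x\le C_1\ell$ and small $c_1$, both $Rn^{-\iota}$ and $n^{-2}$ are at most $e^{-c_1x}$. ∎

A *score* is an array $\psi_t=\psi_n(Y_t,\ldots,Y_{t+r})$ with $|\psi_t|\le C(1+Y_t^+)\mathbf 1\{Y_t>-1\}$. The envelope has fourth moment $O(p)$, so (A.2) and the Cauchy–Schwarz inequality give
$$E|\psi_0\psi_j|\le Cp(\varrho^{j/2}+n^{-\iota}).\tag{A.3}$$
Along a subsequence, $p^{-1}E\psi_0\psi_j$ therefore converges to some $v_j$ for every $j\ge0$. We call $v=\nu_2(v_0+2\sum_{j\ge1}v_j)$ the *variance* of the score. It is bounded uniformly over scores with a given envelope, and it is zero if $E\psi_0^2=o(p)$.

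Write $\Psi=\sum_tK_t\psi_t$. For a block $I$ and a fixed $\tau\in(0,C_1]$, put
$$\Psi_I=\sum_{t\in I}K_t\psi_t,\qquad \tilde\Psi_I=\Psi_I\mathbf 1\{L_I\le\tau\ell\}.$$
Then $|\Psi_I|\le CL_I^2$. The triples $(\Psi_I,L_I,\mathcal A_I)$ are independent across the blocks of one partition.

**Lemma A.2 (Moment generating function).** *Let $0\le\eta\to0$, and suppose that $\eta\tilde\Psi_I\le c_1L_I/2$ for all blocks. Then $Ee^{\eta\tilde\Psi_I}=1+O(\eta Rp)$. Moreover, uniformly over the partitions,*
$$\log E\exp\Big\{\eta\Big(\sum_I\tilde\Psi_I-E\Psi\Big)\Big\}=\tfrac12\eta^2k\,(v+o(1))+o(1).$$

*Proof.* Lemma A.1 gives $E[L_I^6e^{c_1L_I/2};\,L_I\le C_1\ell]\le CRp$. Taylor's formula yields
$$Ee^{\eta\tilde\Psi_I}=1+\eta E\tilde\Psi_I+\tfrac12\eta^2E\tilde\Psi_I^2+O(\eta^3Rp)=1+O(\eta Rp).$$
After taking logarithms and summing over blocks, the remainders total $O(\eta^3k+\eta^2kRp)=o(\eta^2k)$.

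Since $|\Psi_I|\le CR\ell$, removing the truncation changes the sums of the first two moments by at most $n^{o(1)}h^{c_1\tau}=o(1)$. The gaps make up a fraction $O(1/Q)$ of the window, so $\sum_IE\Psi_I=E\Psi+O(k/Q)$. For fixed $j$, the sum of $K_tK_{t+j}$ over pairs in a common block is $nh(\nu_2+o(1))$. Together with (A.3) and $Rn^{-\iota}\to0$, this gives $\sum_IE\Psi_I^2=k(v+o(1))$. ∎

**Lemma A.3 (Scores bounded above).** *Suppose that $\psi_t\le T$ for a deterministic $T=o(1/\delta_n)$. Then, for fixed $x>0$,*
$$h^{x^2/(2v)+o(1)}\le P(\Psi-E\Psi>xk\delta_n)\le h^{\min\{x^2/(2v),\,2\}+o(1)} .$$
*If $v=0$, only the upper bound is asserted, with exponent 2. The bounds remain valid if the weights are set to zero on any interval of length at most $2R$.*

*Proof.* Take $\tau=C_1$ and $\eta=\lambda\delta_n$ with fixed $\lambda>0$. Since $\Psi_I\le K^*TL_I$, Lemma A.2 applies, and the logarithmic moment generating function is $\ell(\lambda^2v/2+o(1))$. Setting $2R=o(nh)$ weights to zero does not affect its proof.

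**Upper bound.** Outside an event of probability $O(Qn^{-2})\le h^{2+o(1)}$, we have $\Psi=\sum_I\tilde\Psi_I$ for some partition. Chernoff's bound and a union bound over the $Q$ partitions give the claim.

**Lower bound.** Fix one partition and $\lambda>x/v$. Let $P^*$ have density proportional to $\exp(\eta\sum_I\tilde\Psi_I)$. Chernoff's bound at values close to $\lambda$ shows that $(\sum_I\tilde\Psi_I-E\Psi)/(k\delta_n)\to\lambda v$ in $P^*$-probability. Also $P^*(L_I>C_1\ell)\le2n^{-3}$.

Let $t$ lie in the gap between blocks $I$ and $I'$. The triple $(Y_t,\tilde\Psi_I,\tilde\Psi_{I'})$ is independent of the other blocks. Lemma A.2 at $\eta$ and $2\eta$ gives $E(e^{\eta(\tilde\Psi_I+\tilde\Psi_{I'})}-1)^2\le CRp$. By Cauchy–Schwarz,
$$P^*(t\text{ is active})\le C\big(p+\sqrt{p\cdot Rp}\big)\le Cp\sqrt R .$$
The sum over the gap dates of the window is $O(k\sqrt R/Q)=o(1)$. Hence $\Psi=\sum_I\tilde\Psi_I$ with $P^*$-probability tending to one. Changing back to $P$ gives the lower bound $h^{\lambda^2v/2+o(1)}$. Let $\lambda\downarrow x/v$. ∎

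The score of the Hill estimator is $Z(Y_t)$, where $Z(y)=(y-\gamma)\mathbf 1\{y>0\}$.

**Lemma A.4 (Moments of the Hill score).** *Let $T\to\infty$. The scores $Z(Y_t)$, $Z(Y_t)-Z(Y_t-T)$ and $\min\{Z(Y_t),T\}$ all have variance $v=\gamma^2S\nu_2$. For the first two, $E\Psi=o(1)$. For the third, $E\Psi=O(ke^{-T/\gamma})+o(1)$.*

*Proof.* The means follow by integrating (A.2), because $kn^{-\iota}\to0$. The three scores differ by variables with second moment $o(p)$, so it suffices to compute the variance of the first. By (A.2), $v_0=\gamma^2$.

For $j\ge1$, we have $p^{-1}P(Y_0>x,Y_j>y)\to F(x,y)=e^{-x/\gamma}\chi_j(y-x,u)$. Dominated convergence gives
$$v_j=\int_0^\infty\!\!\int_0^\infty F(x,y)\,dx\,dy-\gamma\int_0^\infty F(x,0)\,dx-\gamma\int_0^\infty F(0,y)\,dy+\gamma^2F(0,0).$$
Split the double integral along the diagonal and use $F(x+s,y+s)=e^{-s/\gamma}F(x,y)$. It cancels the two middle terms, so $v_j=\gamma^2\chi_j(0,u)$. ∎

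**Lemma A.5 (Upper deviations of the Hill score).** *Suppose Assumption 3.4 holds. Let $\Psi=\sum_tK_tZ(Y_t)$, $G=kg_n$, $\Delta=kd_n$ and $\Phi=\Phi(G,\Delta)$. For every $\epsilon>0$ there is $\epsilon'>0$ such that, for large $n$,*
$$P(\Psi>(1+\epsilon)\Phi)\le h^{1+\epsilon'},\qquad P(\Psi>(1-\epsilon)\Phi)\ge h^{1-\epsilon'}.$$

*Proof.* By (A.1), Assumption 3.4 and $n^{-3}\le ph^2$, every block satisfies
$$P(K^*\mathcal A_I\ge x^2\Delta)=p\,h^{x+o(1)},\qquad 0<x<2.\tag{A.4}$$

**Step 1 (small blocks).** Fix $\theta\in(1,2)$ and $\zeta>0$. Since $\Phi\ge\Delta\ge c\ell^2$ and $|\Psi_I|\le CL_I^2$, we can choose $\tau$ so small that Lemma A.2 applies to all $\eta\le2\ell/(\zeta\Phi)$. The logarithmic moment generating function is then $(1+o(1))\eta^2G^2/(4\ell)+o(1)$. This remains true if a bounded number of blocks is omitted. For fixed $y\in(0,2)$, Chernoff's bound with $\eta=\min\{2\ell\sqrt y/G,\ 2\ell/(\zeta\Phi)\}$ gives
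$$P\Big(\sum_I\tilde\Psi_I>G\sqrt y+\zeta\Phi\Big)\le h^{y+o(1)}.\tag{A.5}$$
Indeed, if the minimum is the first value, the Chernoff exponent is at most $-\ell y+o(\ell)$. If it is the second, the exponent is at most $-2\ell+o(1)$.

**Step 2 (large blocks).** Fix a partition, and call a block *large* if $L_I>\tau\ell$. The probability that $M$ or more blocks are large is at most $(Ckh^{c_1\tau})^M$. This is below $h^2$ for a suitable fixed $M$.

For a large block, round $K^*\mathcal A_I/\Delta$ down to a multiple of $\zeta/M$, take the square root, and cap the result at $\theta$. Call this number $x_I$. It has finitely many possible values. Prescribe $j<M$ blocks and values $x_I$ with sum $x$. By (A.4), and by Lemma A.1 when $x_I=0$, these blocks are large with the prescribed values with probability at most $p^jh^{x+o(1)}$.

If $x<\theta$, they contribute at most $(x^2+\zeta)\Delta$, because $Z(y)\le y^+$ and $\sum x_I^2\le x^2$. The definition of $\Phi$ gives $G\sqrt{\theta-x}+\Delta x^2\le\theta^2\Phi$. Suppose that no other block is large and that $\sum_I\Psi_I>(\theta^2+2\zeta)\Phi$. Then the other blocks realize the event in (A.5) with $y=\theta-x$. By independence, the joint probability is at most $p^jh^{\theta+o(1)}$. If $x\ge\theta$, this bound is immediate.

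There are at most $(Cnh)^j$ choices of the blocks, and $(nhp)^j=k^j=h^{o(1)}$. Summing also over the partitions and using $P(\mathcal N\ge Q)=O(n^{-3})$, we get
$$P\big(\Psi>(\theta^2+2\zeta)\Phi\big)\le h^{\theta+o(1)}.$$
This proves the first claim.

**Step 3 (lower bound).** Now fix $\theta\in(0,1)$. Pass to a subsequence along which a maximizer in $\Phi(G,\Delta)$ converges to some $x$. Put $x_1=\theta x+(1-\theta)/4$ and $y_1=\theta(1-x)+(1-\theta)/4$.

In a fixed partition, at least $cnh/R$ blocks $I$ have $K_t\ge\theta K^*$ throughout. For such a block, let $I^+$ be its union with the two adjacent gaps. Consider the events
$$K^*\mathcal A_I\ge x_1^2\Delta\qquad\text{and}\qquad\sum_{t\notin I^+}K_t\min\{Z(Y_t),\delta_n^{-1/2}\}\ge G\sqrt{y_1}.$$
They are independent, and the second sum has mean $o(k\delta_n)$ by Lemma A.4. By (A.4) and Lemma A.3, they occur together with probability at least $p\,h^{(1+\theta)/2+o(1)}$.

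Let $E_I$ be their intersection with $\{L_{I^+}\le C_1\ell,\ \mathcal N\le k^3\}$. By Lemma A.1, $P(E_I)$ obeys the same lower bound. On $E_I$,
$$\Psi\ge G\sqrt{y_1}+\theta x_1^2\Delta-C\ell\ge(\theta^3-o(1))\Phi .$$
At most $k^3$ of the events $E_I$ can occur at once. Hence
$$P\Big(\bigcup_IE_I\Big)\ge k^{-3}\sum_IP(E_I)\ge h^{(1+\theta)/2+o(1)}.$$
Choosing $\theta$ close to one proves the second claim. ∎

**Lemma A.6 (Linearization).** *Take a grid in $[h,1-h]$ with spacing $h/k^4$. For $u'\in[h,1-h]$, let $u$ be the nearest grid point, and form $K_t$, $Y_t$ and $Z$ at $u$. With $T_n$ and $J_n$ as in Theorem 5.1, uniformly in $u'$,*
$$\hat\gamma(u')-\gamma(u')=\frac{1+o_p(1)}k\sum_tK_tZ(Y_t)+o_p(\delta_n),$$
$$\check\gamma(u')-\gamma(u')=\frac{1+o_p(1)}k\sum_tK_t\{Z(Y_t)-Z(Y_t-T_n)\}+o_p(\delta_n),$$
*and $\check S(u')=S(u')+o_p(1)$.*

*Proof.* The grid has $h^{-1+o(1)}$ points. We may therefore discard an event of probability $h^{2+o(1)}$ at each of them, and all the error terms below are uniform.

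**Step 1 (counts).** Let $N(y)=\sum_tK_t\mathbf 1\{Y_t>y\}$, so that $EN(y)=ke^{-y/\gamma}+o(1)$ for $y\ge-1$. Let $x\in\{0,T_n\}$. Lemma A.3 for the scores $\pm\mathbf 1\{Y_t>x\}$ gives
$$|N(x)-ke^{-x/\gamma}|\le Ck\delta_n.\tag{A.6}$$
For $y=O(\delta_n)$, the scores $\pm(\mathbf 1\{Y_t>x+y\}-\mathbf 1\{Y_t>x\})$ have variance zero. Apply Lemma A.3 at finitely many multiples of $\delta_n$, and use the monotonicity of $N$ between them. For every fixed $M$ this yields
$$\sup_{|y|\le M\delta_n}\Big|N(x+y)-N(x)+\frac{ky}\gamma e^{-x/\gamma}\Big|=o_p(k\delta_n).\tag{A.7}$$

**Step 2 (the observed data).** Let $\hat N(y)=\sum_tK_t(u')\mathbf 1\{W_{t,n}-w>y\}$. We may assume that $\mathcal N\le k^3$, and that $|W_{t,n}-w-Y_t|\le2n^{-\iota}$ for all observations with $|t/n-u|\le2h$. Since $|K_t(u')-K_t|\le Ck^{-4}$,
$$N(y+2n^{-\iota})-C/k\le\hat N(y)\le N(y-2n^{-\iota})+C/k,\qquad y\ge-1/2 .$$
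So (A.7) also holds with $\hat N(x+y)$ in place of $N(x+y)$. Both functions vanish beyond $C_0\ell+1$, and hence $\int_x^\infty\hat N=\int_x^\infty N+o(1)$.

The threshold error $\hat y=\log\hat b(u')-w$ is the point where $\hat N$ crosses the level $p\sum_tK_t(u')=k+o(1)$. By (A.6) and (A.7), we have $|\hat y|\le M\delta_n$ for a large fixed $M$. The first-order terms in $\hat y$ now cancel:
$$\int_{x+\hat y}^\infty\hat N-\gamma\hat N(x+\hat y)=\int_x^\infty N-\gamma N(x)+o_p(k\delta_n)=\sum_tK_tZ(Y_t-x)+o_p(k\delta_n).$$
The two estimators are
$$\hat\gamma(u')=\frac{\int_{\hat y}^\infty\hat N}{\hat N(\hat y)},\qquad\check\gamma(u')=\frac{\int_{\hat y}^{T_n+\hat y}\hat N}{\hat N(\hat y)-\hat N(T_n+\hat y)} .$$
Both denominators are $k(1+o_p(1))$, and $\gamma(u')-\gamma(u)=O(h)=o(\delta_n)$. This proves the two expansions.

**Step 3 (the variance factor).** The double sum in $\check S(u')$ is monotone in the threshold. Up to an error $O(J_n^2)=o(k)$, it lies between the values at $y=\pm2M\delta_n$ of $J_n\sum_tK_t\psi_t$, where
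$$\psi_t=J_n^{-1}\sum_{j=1}^{J_n}\mathbf 1\{Y_t>y,\ Y_{t+j}>y\}.$$
This is a bounded score, because $J_n\le r$. By Lemma A.3, both values are within $CJ_nk\delta_n=o(k)$ of their means. By (A.2) and Assumption 3.3(iii), the means are $k(\sum_j\chi_j(0,u)+o(1))$. Continuity of $S$ completes the proof. ∎

### A.2 Proofs of the main results

*Proof of Theorem 4.1.* By Lemma A.6 and the continuity of $\gamma$, $S$ and $D$, it suffices to study the sums $\Psi(u)=\sum_tK_tZ(Y_t)$ on the grid. The remainder $o_p(\delta_n)$ is negligible, because $\Phi(g_n,d_n)\ge g_n\ge c\delta_n$.

The first bound of Lemma A.5 and a union bound over the grid give the upper half of (4.2). For the lower half, choose at least $c/h$ grid points in $U_n$ that are $3h$ or more apart. Their sums depend on disjoint sets of innovations, since $r=o(nh)$. The probability that none of them exceeds $(1-\epsilon)\Phi$ is at most $(1-h^{1-\epsilon'})^{c/h}\to0$.

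The score $-Z(Y_t)$ is bounded above by $\gamma$. The same two arguments, using Lemma A.3 with $x=(1\pm\epsilon)\sqrt{2v}$, give the first part of (4.1).

Steps 1 and 2 of Lemma A.5 use only the upper bound in (A.4). By $\mathcal A_I\le L_I^2$ and Lemma A.1, that bound holds without Assumption 3.4 if $D$ is replaced by $c_1^2/4$. Since $\Phi(g,d)\le g+d$, the second part of (4.1) follows. ∎

*Proof of Corollary 4.1.* We have $\max(g,d)\le\Phi(g,d)\le g+d$ and $g_n\to0$. Apply Theorem 4.1 on $[0,1]$ and on small intervals around a minimizer of $D$. This gives (i) and the first statement of (ii).

Substituting $y=\sqrt{1-x}$ shows that $\Phi(g,d)=g$ if and only if $(1-y)(1+y)^2\le g/d$ for all $y\in[0,1]$. The left side has maximum $32/27$, attained at $y=1/3$. Condition (4.3) is the same as $\limsup_n\max_ud_n(u)/g_n(u)\le27/32$. If it holds, then $\Phi(g_n,d_n)/g_n\to1$ uniformly. If it fails, then along a subsequence this ratio exceeds some $1+\epsilon$ on a fixed interval, and (4.2) applies on that interval. ∎

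*Proof of Proposition 5.1.* An i.i.d. Pareto sample satisfies Assumptions 3.2 and 3.3 with $V_t=W_t$. Its scores are independent, with $E|Z(Y_t)|^j\le p\,j!\,C^j$. Bernstein's inequality gives $P(|\Psi|>Ck\delta_n)\le h^2$ for large $C$. By Lemma A.6, its uniform error is $O_p(\delta_n)$. Since $\hat S\ge0.05$, the pivotal critical value is $O(\sqrt\ell)$.

By Cauchy–Schwarz, $\hat S\le1+2\sum_{j\le J_n}(1-j/J_n)=J_n$. Coverage therefore requires
$$\sup_u\frac{\hat\gamma(u)-\gamma(u)}{\hat\gamma(u)}\le C\sqrt{J_n\ell/k}=o\big(\min\{1,\ell^2/k\}\big).$$
By (4.2), the left side exceeds $c\min\{1,\ell^2/k\}$ with probability tending to one. ∎

*Proof of Theorem 5.1.* Both scores $\pm\{Z(Y_t)-Z(Y_t-T_n)\}$ are bounded above by $\max(T_n,\gamma)=o(1/\delta_n)$. Lemmas A.3, A.4 and A.6 and the argument for the first part of (4.1) give $\sup_{U_n}\pm(\check\gamma-\gamma)/g_n\to_p1$. In particular, $\check\gamma$ is uniformly consistent. So is $\check S$, by Lemma A.6. We may thus replace $\gamma$ and $S$ in $g_n$ by their estimates. ∎

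### A.3 Verification for the examples: proof of Proposition 3.1

Write $\kappa=1/\gamma(u)$, and use the following notation for the frozen processes.

- In the AR case, $A_t=a$, $B_t=\sigma e_t^\gamma$ and $\zeta_t=X_t$. We set $p_+=1$.
- In the GARCH case, $A_t=(\alpha e_t^2+\beta)^{1/2}$, $B_t=\sqrt\omega$ and $\zeta_t=\sigma_{t+1}$.

In both cases put $\phi(s)=EA_0^s$ and $\Pi_{j,t}=B_jA_{j+1}\cdots A_t$. Then $\zeta_t=\sum_{j\le t}\Pi_{j,t}$ for AR, and $\zeta_t^2=\sum_{j\le t}\Pi_{j,t}^2$ for GARCH. Also $X_t\le C\zeta_t$, and $\phi<1$ on $(0,\kappa)$.

The variable $\log A_t$ is Lipschitz in $u$, with a deterministic constant. In the GARCH case $\phi$ is strictly convex and diverges at the right end of its domain. Its root $\kappa$ is therefore simple, lies in the interior of that domain, and is Lipschitz in $u$.

**Step 1 (Assumption 3.2).** Let $s=\min\{1,\min_u\kappa(u)/2\}$. Then $\sup_u\phi_u(s)<1$. In both the frozen and the time-varying series, the terms with lag $r$ or more contribute to $X_t$ an amount whose $s$th moment is $O(\varrho^r)$ for some $\varrho<1$. With $r=\lceil C\log n\rceil$ and $C$ large, this amount is at most $1/n$ in absolute value, outside an event of probability $O(n^{-3})$. Define $V_t(u)$ from the truncated frozen series.

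For $|t/n-u|\le2h$, corresponding terms of the two truncated series have ratio $\exp\{O(h\log n)\}$. In the AR case this holds on the event that the innovations involved are at most $n^4$. The map $x\mapsto\log\max(x,1)$ is 1-Lipschitz both in $x$ and in $\log x$, so Assumption 3.2 follows.

**Step 2 (Assumption 3.3 for AR).** We have $\sum_{j\ge0}P(a^jB_0>x)=c_0x^{-\kappa}(1+O(x^{-\iota}))$ with $c_0=c\sigma^\kappa/(1-a^\kappa)$. Bonferroni's inequality gives a lower bound of this form for $P(X_0>x)$.

For the upper bound, the terms with lag above $\log^2x$ sum to at most one, except with a probability that decays faster than any power of $x$. Otherwise, $X_0>x$ requires one term above $x-x^{3/4}$ or two terms above $cx^{3/4}/\log^2x$. The latter event has probability $O(x^{-5\kappa/4})$. This proves (i).

Next, $X_j=a^jX_0+\bar X_j$, where $\bar X_j$ is independent of $X_0$ and stochastically smaller than it. Hence
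$$P(X_0>x,X_j>x)\le P(a^jX_0>x/2)+P(X_0>x)P(X_0>x/2),$$
which gives (ii). The same decomposition gives (iii) with $\chi_j(y,u)=\min\{1,(a^je^{-y})^\kappa\}$.

**Step 3 (Assumption 3.3 for GARCH).** For fixed coefficients, tail expansions of this kind go back to Goldie (1991). We give an argument that is uniform in $u$. Put
$$f(s)=E\big[(\omega+A_0^2\sigma_0^2)^{s/2}-(A_0\sigma_0)^s\big].$$
Since $A_0^2\sigma_0^2\ge\beta\omega$, the integrand is at most $C|s|(A_0\sigma_0)^{\operatorname{Re}s-2}$ in modulus. Moments of $\sigma_0$ of order below $\kappa$ are finite. So $f$ is analytic and $O(|s|)$ on $\kappa/2\le\operatorname{Re}s\le\kappa+1$, uniformly in $u$. By tightness of $A_0\sigma_0$, $f(\kappa)$ is bounded away from zero. Stationarity gives, for $0<\operatorname{Re}s<\kappa$,
$$E(X_0^+)^s=p_+E|e_0|^s\,\frac{f(s)}{1-\phi(s)}.$$

The variable $\log A_0$ has a density, so $\kappa$ is the only zero of $1-\phi$ with $0<\operatorname{Re}s\le\kappa$. Its exponentially weighted densities form a compact family in $L^1$ as $u$ and $\operatorname{Re}s\in[\kappa/2,\kappa+\iota]$ vary. Hence $\phi(s)\to0$ uniformly as $|\operatorname{Im}s|\to\infty$. By compactness and Hurwitz's theorem, there is one $\iota>0$ such that, for all $u$, the simple zero $\kappa$ is the only zero in this strip. Moreover, $|1-\phi|\ge c$ on the right edge of the strip.

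The factor $E|e_0|^s$ is given by gamma functions and decays exponentially along vertical lines. Apply Mellin inversion on $\operatorname{Re}s=\kappa/2$ and move the contour to $\operatorname{Re}s=\kappa+\iota$. This gives (i), with
$$c_0=p_+E|e_0|^\kappa c_\sigma,\qquad c_\sigma=\frac{f(\kappa)}{\kappa\phi'(\kappa)}.$$
The argument also applies to $\sigma_0$ multiplied by an independent variable with a smooth density supported in $[1,1+\epsilon]$. Letting $\epsilon\downarrow0$ shows that $P(\sigma_0>x)\sim c_\sigma x^{-\kappa}$ uniformly in $u$.

Now write $\sigma_j^2=\bar A^2\sigma_0^2+\bar\sigma_j^2$ with $\bar A=A_0\cdots A_{j-1}$. The variable $\bar\sigma_j$ depends only on $e_1,\ldots,e_{j-1}$ and is stochastically smaller than $\sigma_0$. Therefore
$$P(X_0>x,X_j>x)\le Cx^{-2\kappa}+Cx^{-\kappa}E\min\{|e_0|,2\bar A|e_j|\}^\kappa\le Cx^{-2\kappa}+Cx^{-\kappa}\phi(\kappa/2)^{j-1},$$
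where the minimum was bounded by the geometric mean. This proves (ii).

For (iii), condition on $e_0,\ldots,e_j$ and use the tail of $\sigma_0$. After multiplication by $x^\kappa$, the conditional joint exceedance probability is at most $C|e_0|^\kappa$. Dominated convergence along any sequence $u_n\to u$ gives
$$\chi_j(y,u)=\frac{E\min\{e_0^+,\ e^{-y}\bar Ae_j^+\}^\kappa}{E(e_0^+)^\kappa}.$$

**Step 4 (the area generated by one term).** Call a date *positive* if $e_t>0$. Exceedances occur only at positive dates. Starting after a given date, sum $\log A_t$ up to and including the next positive date, and repeat. The resulting sums $\Xi_1,\Xi_2,\ldots$ are i.i.d., with
$$\Lambda(s)=\log Ee^{s\Xi_1}=\log\frac{p_+\phi(s)}{1-(1-p_+)\phi(s)}.$$
On $[0,\kappa]$ we have $\Lambda\le0$, and $\Lambda'$ and $\Lambda''$ are bounded uniformly in $u$. In both examples the claimed exponent is $D=-\int_0^\kappa\Lambda(s)\,ds$, which is positive and continuous in $u$.

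Let $B>0$ be independent of the $\Xi_i$, let $w'$ be a real number, and let $R'\ge1$ be an integer. Put
$$x_i=\log B-w'+\Xi_1+\cdots+\Xi_i,\qquad \bar{\mathcal A}=\sum_{i=0}^{R'}x_i^+ .$$
We claim that
$$E\big[e^{2\sqrt{D\bar{\mathcal A}}};\ \bar{\mathcal A}>0\big]\le CR'e^{-\kappa w'}EB^\kappa.\tag{A.8}$$

Fix an integer $N\in[1,R'+1]$ and define the predictable tilts
$$\lambda_i=\kappa\Big(1-\frac{\#\{0\le j<i:x_j>0\}}N\Big)_+,\qquad 1\le i\le R'.$$
The variable $\mathcal M=B^\kappa\exp\sum_i\{\lambda_i\Xi_i-\Lambda(\lambda_i)\}$ has mean $EB^\kappa$. Suppose that exactly $N$ of the $x_j$ are positive. Then $\lambda_i=(\kappa/N)\,\#\{j\ge i:x_j>0\}$, so $\sum_i\lambda_i\Xi_i=\kappa\bar{\mathcal A}/N-\kappa x_0$. The tilts take each of the values $\kappa j/N$, $1\le j<N$, at least once. Since $\Lambda\le0$, it follows that $-\sum_i\Lambda(\lambda_i)\ge ND/\kappa-C$. On this event,
$$\log\mathcal M\ge\kappa w'+\frac{\kappa\bar{\mathcal A}}N+\frac{ND}\kappa-C\ge\kappa w'+2\sqrt{D\bar{\mathcal A}}-C.$$
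Taking expectations and summing over $N$ proves (A.8).

**Step 5 (upper bound in Assumption 3.4).** Let $r'=\lceil\log^2n\rceil$ and $R'=R_n+r'$. Discard an event whose probability decays faster than any power of $n$. We may then assume that the terms with $j\le-r'$ contribute at most one to each of $\zeta_1,\ldots,\zeta_{R_n}$, and that $B_j\le e^{r'}$ for $-r'<j\le R_n$. Cap these $B_j$ at $e^{r'}$, so that $EB_j^\kappa=O(r')$.

Put $\Gamma_t=\max_{-r'<j\le t}\log\Pi_{j,t}$. Then $X_t\le C(1+R'e^{\Gamma_t})$. With $w'=w-\log(2CR')$, the area in Assumption 3.4 is at most
$$\mathcal A'=\sum_{-r'<t\le R_n}(\Gamma_t-w')_+\mathbf 1\{e_t>0\},$$
and $e^{-\kappa w'}=p\,n^{o(1)}$.

For a deterministic interval $I$ with left endpoint $j$, define
$$\mathcal A(I)=\sum_{t\in I}(\log\Pi_{j,t}-w')_+\mathbf 1\{e_t>0\},\qquad F(I)=e^{2\sqrt{D\mathcal A(I)}}\,\mathbf 1\{\mathcal A(I)>0\}.$$
These variables depend only on the innovations in $I$. By (A.8), $EF(I)\le p\,n^{o(1)}$.

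The recursion $\Gamma_t=\max\{\Gamma_{t-1}+\log A_t,\ \log B_t\}$ splits $(-r',R_n]$ into random consecutive intervals. On each of them $\Gamma_t=\log\Pi_{j,t}$, where $j$ is the left endpoint. So $\mathcal A'$ is the sum of $\mathcal A(I)$ over these intervals. The square root is subadditive, and hence $e^{2\sqrt{D\mathcal A'}}\mathbf 1\{\mathcal A'>0\}$ is at most the sum of $\prod F(I)$ over all nonempty families of disjoint intervals. By independence,
$$E\big[e^{2\sqrt{D\mathcal A'}};\ \mathcal A'>0\big]\le\sum_{i\ge1}\big(R'^2p\,n^{o(1)}\big)^i=p\,n^{o(1)}.$$
Markov's inequality gives the required upper bound.

**Step 6 (lower bound in Assumption 3.4).** Fix $y>0$. In the AR case, the event $\log B_1>w+y\ell$ has probability $p\,h^{\kappa y+o(1)}$. On it the area is at least
$$\sum_{j\ge0}\big(y\ell-j\log(1/a)\big)_+\ge\frac{y^2\ell^2}{2\log(1/a)}=\frac{(\kappa y)^2\ell^2}{4D}.$$
Let $\kappa y\downarrow2\sqrt{Dz}$.

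In the GARCH case $\Lambda(\kappa)=0<\Lambda'(\kappa)$. Form the $\Xi_i$ starting after date 0, and let $t_i$ be the $i$th positive date. Then
$$W_{t_i}\ge\log\sqrt\omega+\Xi_1+\cdots+\Xi_i+\log(e_{t_i}/A_{t_i}).\tag{A.9}$$
Put $i_0=\lceil w/\Lambda'(\kappa)\rceil$ and $N=\lceil y\ell\rceil$. Let $\lambda_i=\kappa$ for $i\le i_0$, and $\lambda_{i_0+j}=\kappa(N-j+1)/N$ for $1\le j\le N$. Define $P^*$ by the density $\exp\{\Theta-\sum_i\Lambda(\lambda_i)\}$, where
$$\Theta=\sum_i\lambda_i\Xi_i=\frac\kappa N\sum_{i=i_0+1}^{i_0+N}(\Xi_1+\cdots+\Xi_i).$$

We have $\sum_i\Lambda(\lambda_i)=-ND/\kappa+O(1)$. Integration by parts gives $\int_0^\kappa s\Lambda'(s)\,ds=D$. Under $P^*$, the variable $\Theta$ therefore has mean $\kappa w+ND/\kappa+O(1)$ and variance $O(\ell)$. The waiting times $t_i-t_{i-1}$ and the variables $|\log(e_{t_i}/A_{t_i})|$ have bounded $P^*$-means.

With $P^*$-probability tending to one, we thus have $t_{i_0+N}\le R_n$ and $\Theta=\kappa w+ND/\kappa+o(\ell)$, and by (A.9) the area is at least
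$$\frac N\kappa(\Theta-\kappa w)-o(\ell^2)=\Big(\frac{y^2D}{\kappa^2}-o(1)\Big)\ell^2 .$$
On this event $dP/dP^*=p\,h^{2yD/\kappa+o(1)}$. Letting $y\downarrow\kappa\sqrt{z/D}$ completes the proof. ∎

## References

Beirlant, J., A. Guillou, G. Dierckx and A. Fils-Villetard (2007). Estimation of the extreme value index and extreme quantiles under random censoring. *Extremes* 10.

Bhattacharya, S., M. Kallitsis and S. Stoev (2019). Data-adaptive trimming of the Hill estimator and detection of outliers in the extremes of heavy-tailed data. *Electronic Journal of Statistics* 13.

Bladt, M., L. Glargaard and T. Henningsen (2025). Conditional extreme value estimation for dependent time series. arXiv:2503.22366.

Brosset, F., T. Klein, A. Lagnoux and P. Petit (2020). Large deviations at the transition for sums of Weibull-like random variables. arXiv:2007.08164.

Cheng, S. (1992). Large deviation theorem for Hill's estimator. *Acta Mathematica Sinica* 8.

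de Haan, L. and C. Zhou (2021). Trends in extreme value indices. *Journal of the American Statistical Association* 116.

Duffy, K. R. and S. P. Meyn (2014). Large deviation asymptotics for busy periods. *Stochastic Systems* 4.

Gantert, N. (1998). Functional Erdős–Rényi laws for semiexponential random variables. *Annals of Probability* 26.

Goegebeur, Y., A. Guillou and G. Stupfler (2015). Uniform asymptotic properties of a nonparametric regression estimator of conditional tails. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 51.

Goldie, C. M. (1991). Implicit renewal theory and tails of solutions of random equations. *Annals of Applied Probability* 1.

Gösgens, M., B. P. G. van Parys and B. Zwart (2026). Large and moderate deviations for conservative tail-index estimation. arXiv:2609.31127.

Hill, B. M. (1975). A simple general approach to inference about the tail of a distribution. *Annals of Statistics* 3.

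Lanzinger, H. and U. Stadtmüller (2000). Maxima of increments of partial sums for certain subexponential distributions. *Stochastic Processes and their Applications* 86.

Li, S. and L. Peng (2026). Time-varying tails: estimation, inference, and risk measurement. arXiv:2611.06005.

Nagaev, A. V. (1969). Integral limit theorems taking large deviations into account when Cramér's condition does not hold, I and II. *Theory of Probability and its Applications* 14.

Perfilev, E. and V. Wachtel (2018). Local asymptotics for the area under the random walk excursion. *Advances in Applied Probability* 50.

Zhou, Z. and W. B. Wu (2009). Local linear quantile estimation for nonstationary time series. *Annals of Statistics* 37.
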